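\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fm}{\mathfrak{m}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\st}{st}

\title{Stability of Inverse Problems with Non-Injective Generators\\ of Discontinuous Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
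We prove stability estimates for infinite-dimensional inverse problems whose unknown lies in the range of a generator. The generator need not be injective or continuous, and its outputs may have edges that move, collide and change topology. We only assume that the output is a subanalytic function of the latent variable and of the position. This covers coordinate networks, with their weights among the unknowns. It also covers a wavelet-based network of infinite depth, constructed here, that generates all piecewise polynomials of a given complexity with algebraic edges. For every linear forward map that is injective on distributions, $2S+1$ scalar measurements give Lipschitz stability in a negative Sobolev norm, where $S$ is the latent dimension. H\"older stability in $L^2$ follows, with an exponent that does not depend on the forward map. For a class of nonlinear maps containing the polynomial integral operators with bounded subanalytic kernels, H\"older stability is equivalent to uniqueness on the closure of the range. Applications include deblurring, limited-data tomography, phase retrieval, and the inverse medium and conductivity problems in an arbitrarily narrow band of frequencies.
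\end{abstract}

\section{Introduction}

Gaussian deblurring, limited-angle tomography and electrical impedance tomography (EIT) are severely ill-posed: under Sobolev bounds on the unknown, the reconstruction error decays only logarithmically with the noise level. A generative prior replaces such bounds by the requirement that the unknown be of the form $G(z)$, where $z\in\R^S$ and $G$ is a neural network \cite{BJPD}. The basic theoretical question is whether this requirement restores stability.

Alberti, Santacesaria and Sciutto \cite{ASS} studied this question in function spaces. They introduced continuous generative neural networks (CGNNs), whose layers connect successive spaces of a multi-resolution analysis (MRA). They gave conditions under which a CGNN is injective, and deduced Lipschitz stability from the theory of inverse problems on manifolds \cite{AAS}. We address two problems that they left open. The first is whether anything can be guaranteed for non-injective generators. The second is to design and analyse generators of discontinuous signals, which should reach all the scales of the MRA from a low-dimensional latent space.

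The main difficulty appears when the two problems are combined. The range of a CGNN of finite depth lies in a finite-dimensional space of functions, as do the ranges of the generators in \cite{APS}. On such a space every injective linear operator is bounded below, although the bound may degenerate as the resolution grows. In contrast, the range of a generator that moves an edge spans an infinite-dimensional space. If edges can meet and regions can disappear, the range is in general not a manifold, and the data are not smooth in $z$. For instance, the integral of $\one_{\{x_1x_2<z\}}$ over the unit square is $z-z\log z$ for $0<z<1$. This rules out the two available general principles. That of \cite{AAS} needs a $C^1$ manifold and an injective differential. That of C\^arstea \cite{Car}, which derives H\"older stability from uniqueness, needs data that are analytic in the parameters on a neighbourhood of a compact set (see also \cite{APSS} for the analytic setting).

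We first construct (Section~\ref{sec:arch}) a CGNN of infinite depth that repeats a single layer at every scale. Its outputs are all the piecewise polynomials of a given complexity with algebraic edges. The construction works in every dimension and for every bounded compactly supported scaling function. A related representation of discrete piecewise linear signals in one dimension was given in \cite{Hec}.

Our main results (Section~\ref{sec:stab}) hold for this network, and for every generator such that $G(z)(x)$ is subanalytic in $(z,x)$. They need no injectivity or continuity of $G$, no compactness of the latent set and no non-degeneracy of the edges. Theorem~\ref{thm:lin} gives, for linear forward maps $A$,
\[
\|G(z)-G(z')\|_{H^{-m}}\le C\,\|AG(z)-AG(z')\| ,
\]
and hence H\"older stability in $L^2$. The integer $m$ and the H\"older exponent depend only on $G$, so the degree of ill-posedness of $A$ affects only the constant. Theorem~\ref{thm:nonlin} treats nonlinear and possibly non-injective forward maps. It states that two signals with almost the same data are H\"older close to two signals with exactly the same data. Applications are given in Section~\ref{sec:appl}, and proofs in Section~\ref{sec:proofs}.

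Theorem~\ref{thm:lin} rests on the fact that finitely many moments control the whole Fourier transform, uniformly in any subanalytic family. The closest earlier results known to us are the determination by finitely many moments of piecewise algebraic functions of one variable \cite{SY} and of sets defined by one polynomial inequality \cite{LP}, with stability estimates for the latter in \cite{Put}. Counting sign changes is classical in moment theory and is the method of \cite{SY}. For Gaussian mixtures it was combined with one-dimensional projections in \cite{KMV}, and Newton interpolation was used to compare moments in \cite{WY}. The o-minimality of parametric integrals \cite{CLR,CM} was applied to oscillatory integrals in \cite{BGZZ}.

Theorem~\ref{thm:nonlin} shares with \cite{Car} the idea of passing from uniqueness to stability by a \L ojasiewicz inequality. Because of the logarithms, the classical inequality does not apply here, and we prove the one that we need. The proof uses the series of \cite{DMM97,DMM01}, together with a description of limits by standard parts that goes back to \cite{MS,vdDlim}.

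\section{Architecture of CGNNs of infinite depth}\label{sec:arch}

Throughout, $\Omega=(0,1)^d$. Signals are real valued, and functions on $\Omega$ are extended by zero. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L^2$ and $L^\infty$, and $H^s$ for $H^s(\R^d)$.

\paragraph{The spaces}
Let $\phi$ be the $d$-fold tensor product of a bounded, compactly supported scaling function of an orthonormal MRA. Let $V_j$ be the closed span of $\{\phi(2^j\cdot-n)\}_{n\in\Z^d}$, and let $P_j$ be the orthogonal projection onto $V_j$. We choose the sign so that $\int\phi=1$. Then $\sum_n\phi(x-n)=1$ almost everywhere \cite{Dau}.

\paragraph{The layers}
The first layer is a linear map $F\colon\R^S\to(V_0)^c$ with compactly supported values, where $c$ is the number of channels. The nonlinearity is $\sigma(s)=\max(s,\alpha s)$ for a fixed $\alpha\in[0,1)$. Given a compactly supported filter $\tau\in V_1$, the convolution with stride $\frac12$ of \cite{ASS} is, at scale $j$,
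\[
U_j\colon V_j\to V_{j+1},\qquad U_ju=P_{j+1}\big(u*2^{jd}\tau(2^j\cdot)\big).
\]
The channels are mixed by a matrix $W\in\R^{c\times c}$.

\paragraph{Summing up}
With $\sigma$, $P_j$ and $U_j$ acting on each channel, set
\begin{equation}\label{eq:net}
u^0=Fz,\qquad u^{j+1}=U_jP_jW\sigma(u^j),\qquad G_L(z)=(u^L)_1\big|_\Omega .
\end{equation}
Thus $G_L$ is a CGNN without biases and without the last activation. Its finitely many weights $(F,\tau,W)$ do not depend on $L$.

\begin{thm}\label{thm:gen}
Let $p,k\ge1$ and $S=k(k+1)\binom{p+d}{d}$. Identify $z\in\R^S$ with a list of polynomials $a_i,b_{ih}$ of degree at most $p$, where $1\le i,h\le k$. There exist $c$, $F$, $\tau$ and $W$ such that, for every $z\in\R^S$, the outputs $G_L(z)$ converge to
\[
G_\infty(z)=\sum_{i=1}^k a_i\,\one_{\{x\in\Omega\,:\,b_{i1}(x)>0,\dots,b_{ik}(x)>0\}},
\]
with $\|G_L(z)-G_\infty(z)\|_2\le C_z2^{-L/(4p)}$.
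\end{thm}

Every piecewise polynomial on a finite semialgebraic partition of $\Omega$ has this form almost everywhere, for suitable $p$ and $k$. The generator $G_\infty$ is not injective, since $b_{ih}$ and $2b_{ih}$ give the same output. It also fails to be continuous, in general, where some $b_{ih}$ is the zero polynomial. A learned prior with a smaller latent space is obtained by composing $G_\infty$ with a trained network that outputs $z$.

\section{Stability of inverse problems with non-injective generators}\label{sec:stab}

\paragraph{Assumptions on the generator}
By \emph{subanalytic} we always mean globally subanalytic. These sets form the smallest class that contains the semialgebraic sets and the graphs of analytic functions restricted to compact cubes, and is closed under Boolean operations, products and projections. A map is subanalytic if its graph is.

\begin{hyp}\label{hyp:G}
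The set $Z\subset\R^S$ is subanalytic, and $G\colon Z\to L^2(\Omega)$ is given by $G(z)=g(z,\cdot)$ for a subanalytic function $g\colon Z\times\Omega\to\R$.
\end{hyp}

In this case we also say that $\{G(z)\}_{z\in Z}$ is a \emph{subanalytic family}. Hypothesis~\ref{hyp:G} holds for $G_\infty$, and for its composition with any ReLU network. It holds when $g(z,x)$ is any feedforward network whose activations are piecewise polynomial with finitely many pieces, such as the ReLU and the Heaviside function. If $Z$ is bounded, analytic activations such as $\sin$ and $\tanh$ are allowed too. The weights of these feedforward networks may be counted as components of $z$. The estimates below are then uniform in the weights, and so apply to untrained networks.

\paragraph{Assumptions on linear forward maps}
Let $Y$ be a real Banach space.

\begin{hyp}\label{hyp:A}
The map $A\colon L^2(\Omega)\to Y$ is linear and bounded, and $A^*(Y^*)\cap C^\infty(\overline\Omega)$ is dense in $C^\infty(\overline\Omega)$.
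\end{hyp}

By the Hahn--Banach theorem, this means that no nonzero distribution supported in $\overline\Omega$ annihilates all the smooth functions in the range of $A^*$. It is in this sense that $A$ is injective on distributions. No quantitative information on $A$ is required.

\paragraph{Assumptions on nonlinear forward maps}
Fix $B>0$ and let $\cB=\{u\in L^2(\Omega):\|u\|_\infty\le B\}$. A function is \emph{log-analytic} if it is obtained from subanalytic maps and the logarithm by finitely many compositions.

\begin{hyp}\label{hyp:F}
The map $\cF\colon\cB\to Y$ satisfies the following conditions.
\begin{enumerate}
\item It is H\"older continuous with respect to the $L^2$ norm.
\item Whenever $G,\tilde G\colon Z\to\cB$ satisfy Hypothesis~\ref{hyp:G}, the function $z\mapsto\|\cF(G(z))-\cF(\tilde G(z))\|_Y$ is log-analytic.
\end{enumerate}
\end{hyp}

The main examples are the polynomial integral operators
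\begin{equation}\label{eq:poly}
\cF(u)(y)=\sum_{n=1}^{n_0}\int_{\Omega^n}\kappa_n(y,x_1,\dots,x_n)\,u(x_1)\cdots u(x_n)\,dx_1\cdots dx_n ,
\end{equation}
with bounded subanalytic kernels and $Y=L^2(D)$, where $D$ is a finite set or a bounded open subanalytic set. These maps are Lipschitz on $\cB$. The square of the norm in condition~2 is a finite sum of integrals of bounded subanalytic functions, and such integrals are log-analytic by fact (F3) of Section~\ref{sec:prooflin}.

\paragraph{The stability theorems}
We can now state the two main results.

\begin{thm}\label{thm:lin}
Let $G$ satisfy Hypothesis~\ref{hyp:G}. There is $m\in\N$, depending only on $G$, with the following property. For every $A$ satisfying Hypothesis~\ref{hyp:A} there exist $\ell_1,\dots,\ell_{2S+1}\in Y^*$ and $C>0$ such that
\begin{equation}\label{eq:lip}
\|u-v\|_{H^{-m}}\le C\max_{1\le i\le 2S+1}|\ell_i(Au-Av)|,\qquad u,v\in G(Z).
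\end{equation}
Moreover, with $\theta=1/(2m+1)$ and for every $B>0$,
\begin{equation}\label{eq:hol}
\|u-v\|_2\le CB^{1-\theta}\max_{1\le i\le 2S+1}|\ell_i(Au-Av)|^\theta,\qquad u,v\in G(Z)\cap\cB .
\end{equation}
In particular, both estimates hold with $\|Au-Av\|_Y$ in place of $|\ell_i(Au-Av)|$.
\end{thm}

\begin{thm}\label{thm:nonlin}
Let $G\colon Z\to\cB$ satisfy Hypothesis~\ref{hyp:G}, let $\cM$ be the closure of $G(Z)$ in $L^2(\Omega)$, and let $\cF$ satisfy Hypothesis~\ref{hyp:F}. There exist $C,\theta>0$ such that, for all $u,v\in\cM$, there are $\tilde u,\tilde v\in\cM$ with
\[
\cF(\tilde u)=\cF(\tilde v),\qquad \|u-\tilde u\|_2+\|v-\tilde v\|_2\le C\|\cF(u)-\cF(v)\|_Y^\theta .
\]
Consequently, an estimate of the form $\|u-v\|_2\le C\|\cF(u)-\cF(v)\|_Y^\theta$ holds on $G(Z)$ if and only if $\cF$ is injective on $\cM$.
\end{thm}

\begin{remark}[Noise and modelling error]
In the setting of Theorem~\ref{thm:lin}, let $u\in L^2(\Omega)$ be arbitrary and $\|y-Au\|_Y\le\delta$. Let $\hat z$ minimize $\|AG(z)-y\|_Y$ up to an error $\delta$. Then \eqref{eq:lip} and the triangle inequality give
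\[
\|u-G(\hat z)\|_{H^{-m}}\le C\big(\delta+\dist_{L^2}(u,G(Z))\big).
\]
\end{remark}

\begin{remark}[The exponents]\label{rem:exp}
Lipschitz stability in $L^2$ is false, and $m$ must depend on $G$. Let $d=1$, let $A$ be a Gaussian blur, and consider the family
\[
f_\epsilon=\sum_{i=0}^k(-1)^i\binom ki\one_{(i\epsilon,(i+1)\epsilon)},\qquad 0\le\epsilon\le\frac1{k+1}.
\]
Since $f_\epsilon$ has $k$ vanishing moments, $\|Af_\epsilon\|_2\le C\epsilon^{k+1}$. On the other hand, $\|f_\epsilon\|_2\ge\epsilon^{1/2}$, and testing with a bump on $(0,\epsilon)$ gives $\|f_\epsilon\|_{H^{-m}}\ge C^{-1}\epsilon^{m+1/2}$. Hence $m>k$ and $\theta\le1/(2k+2)$.

For meshes this linear growth is the right one. Consider the piecewise polynomials of degree at most $p$ on all simplicial meshes with at most $\nu$ vertices, with no shape regularity. In each direction, the Radon transform of a difference of two of them is piecewise polynomial, with degree at most $p+d-1$ and at most $2\nu$ knots. It therefore changes sign at most $2\nu(p+d)$ times. The proof of Theorem~\ref{thm:lin} then gives both estimates in terms of $\|Au-Av\|_Y$ with $m=2\nu(p+d)+d$.
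\end{remark}

\begin{remark}[Injectivity cannot replace the hypotheses]
Let $w_j$ be the product of the first $j$ Rademacher functions on $(0,1)$. These products are orthonormal, and $|\int w_j\varphi|\le2^{-j^2/2}\|\varphi^{(j)}\|_\infty$, because $w_j$ is an iterated difference with steps $2^{-1},\dots,2^{-j}$. Define $G$ on $[0,1]$ by $G(0)=0$, $G(2^{-j})=2^{-j}w_j$ and linear interpolation. This generator is injective and Lipschitz. Yet a Gaussian blur satisfies $\|Aw_j\|_2\le C^{j+1}j!\,2^{-j^2/2}$, so no H\"older estimate holds on its range. Likewise, injectivity of $A$ on $L^2(\Omega)$ cannot replace Hypothesis~\ref{hyp:A}: take $Au=e^{-1/x}u$ and $G(z)=\one_{(0,z)}$, in the spirit of \cite[Example~2.2]{AAS}.
\end{remark}

\section{Applications}\label{sec:appl}

\paragraph{Deblurring, super-resolution and limited-angle tomography}
Let $Au=\kappa*u\in L^2(\R^d)$ with any nonzero $\kappa\in L^1(\R^d)$. Then $A^*\psi$ is smooth for every test function $\psi$. If a distribution $T$ supported in $\overline\Omega$ annihilates all these functions, then $\hat\kappa\hat T=0$. The entire function $\hat T$ thus vanishes on an open subset of $\R^d$, and $T=0$. So Hypothesis~\ref{hyp:A} holds. The same argument applies to the Fourier transform restricted to any nonempty open set of frequencies. By the Fourier slice theorem, it also applies to the Radon transform restricted to any nonempty open set of directions. Theorem~\ref{thm:lin} covers all these problems with the same $m$ and $\theta$.

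\paragraph{Sparse-angle tomography and phase retrieval}
The Radon transform in finitely many directions, with the $L^2$ norm on each projection, violates Hypothesis~\ref{hyp:A} when $d\geq2$. It satisfies Hypothesis~\ref{hyp:F}, for the same reason as \eqref{eq:poly}. As an example, there are four directions whose X-rays determine every planar convex body \cite{GM}. Limits of indicators of convex sets are indicators of convex sets, so Theorem~\ref{thm:nonlin} makes this determination H\"older stable on every subanalytic family of convex bodies in $\Omega$.

The map $u\mapsto|\hat u|^2$, restricted to a ball of frequencies, has the form \eqref{eq:poly}. Suppose that it determines the elements of $\cM$ up to sign, translation and reflection. These operations are isometries of $L^2(\R^d)$, so Theorem~\ref{thm:nonlin} gives H\"older stability up to the same ambiguities.

\paragraph{Inverse boundary value problems in a band of frequencies}
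Let $d\ge2$, $0\le u\le B$ and $\lambda>0$. Define $R_u(\lambda)\colon L^2(\partial\Omega)\to L^2(\partial\Omega)$ by $R_u(\lambda)\varphi=\psi|_{\partial\Omega}$, where
\begin{equation}\label{eq:helm}
\Delta\psi+\lambda u\psi=0\ \text{ in }\Omega,\qquad \partial_\nu\psi-i\psi=\varphi\ \text{ on }\partial\Omega .
\end{equation}
Let $\Lambda_\gamma\colon H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ be the Dirichlet-to-Neumann map of $\nabla\cdot(\gamma\nabla\psi)=0$. The choice $\gamma=u+i\lambda$ models EIT at frequency $\lambda$, with conductivity $u$ and constant permittivity.

\begin{cor}\label{cor:pde}
Let $G$ satisfy Hypothesis~\ref{hyp:G}, and let $I\subset(0,\infty)$ be a compact interval of positive length. Let $\mathcal D_u(\lambda)$ be either $R_u(\lambda)$ or $\Lambda_{u+i\lambda}$. There exist $C,\theta>0$ such that
\[
\|u-v\|_2\le C\sup_{\lambda\in I}\|\mathcal D_u(\lambda)-\mathcal D_v(\lambda)\|^\theta
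\]
for all $u,v\in G(Z)$ with values in $[0,B]$.
\end{cor}

Lipschitz stability for the Helmholtz equation at one frequency is known for piecewise constant coefficients on regular tetrahedral partitions \cite{BHFV}. Corollary~\ref{cor:pde} uses more data and gives a weaker modulus. In return it allows curved interfaces, cusps, arbitrarily thin layers and vanishing contrasts.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:gen}}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\emph{Step 1: the filter.}
Write $P_1(\phi*2^d\phi(2\cdot))=\sum_n\eta(n)\phi(2\cdot-n)$. The sequence
\[
\eta(n)=2^d\int\big(\phi*2^d\phi(2\cdot)\big)(x)\,\phi(2x-n)\,dx
\]
is finitely supported. Since the translates of $\phi$ sum to one, $\sum_n\eta(n)=2^d$. Take $\tau=2^d\sum_ne(n)\phi(2\cdot-n)$ with $e$ finitely supported. As in \cite[Lemma~1]{ASS}, translation and dilation give
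\begin{equation}\label{eq:mask}
U_j\phi(2^j\cdot-n)=\sum_{r\in\Z^d}(\eta*e)(r-2n)\,\phi(2^{j+1}\cdot-r).
\end{equation}

Lagrange interpolation provides a finitely supported sequence $e_0$ with $\sum_ne_0(r-2n)q(n)=q(r/2)$ for all $r\in\Z^d$ and all polynomials $q$ of degree at most $p$; see \cite{DD}. Let $\delta_0$ be the unit for convolution, and put
\[
e_1=2^{-d}\sum_{i=0}^p(\delta_0-2^{-d}\eta)^{*i},\qquad e=e_1*e_0 .
\]
Convolution with $\delta_0-2^{-d}\eta$ lowers the degree of a polynomial sequence. So convolution with $\eta*e_1=\delta_0-(\delta_0-2^{-d}\eta)^{*(p+1)}$ fixes the polynomial sequences of degree at most $p$.

The operator $Q_j=U_jP_j$ has a kernel bounded by $C2^{jd}$ and supported in $\{|x-y|\le C2^{-j}\}$. It therefore acts on locally bounded functions. For a polynomial $q$ of degree at most $p$, put $q^{[j]}=\sum_nq(2^{-j}n)\phi(2^j\cdot-n)$. By \eqref{eq:mask},
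\begin{equation}\label{eq:repr}
Q_jq^{[j]}=q^{[j+1]},\qquad\text{and in particular}\quad Q_j1=1 .
\end{equation}
Moreover, $q^{[j]}=q+O(2^{-j})$ on bounded sets.

\emph{Step 2: the channels.}
For numbers $a=(a_i)$ and $b=(b_{ih})$, let
\[
\Gamma(a,b)=\sum_{i=1}^k\max\big(-\beta_i,\min(a_i,\beta_i)\big),\qquad \beta_i=\max\big(0,\min_hb_{ih}\big).
\]
We have $(1+\alpha)s=\sigma(s)-\sigma(-s)$ and $(1-\alpha)|s|=\sigma(s)+\sigma(-s)$. Hence the identity, the maximum and the minimum can be computed by layers without biases. It follows that $\Gamma=\Gamma_D$ for some $D$, where $\Gamma_1=W_1$ and $\Gamma_{r+1}=W_{r+1}\sigma(\Gamma_r)$ for suitable matrices $W_1,\dots,W_D$.

Split the channels into blocks $v_+,v_-,y_1,\dots,y_D$, where $y_r$ has the size of $\Gamma_r$ and $y_D$ is the output channel. Let $E(a,b)=(a,\sqrt2\,b)$, and write $v=(\sigma(v_+)-\sigma(v_-))/(1+\alpha)$. Choose $W$ so that \eqref{eq:net} reads
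\[
v_\pm^{j+1}=\pm Q_jEv^j,\qquad y_1^{j+1}=Q_jW_1v^j,\qquad y_{r+1}^{j+1}=Q_jW_{r+1}\sigma(y_r^j).
\]
Now let $a$ and $b$ be the lists of polynomials encoded by $z$. Start from $v^0_\pm=\pm(a^{[0]},b^{[0]})$ and $y_r^0=0$. Since $\sum_j2^{-j}<\infty$, the values of all the layers on $\Omega$ depend only on the initial values in a fixed ball. We may thus truncate the sums defining $a^{[0]}$ and $b^{[0]}$ to a fixed finite set of indices without changing any $G_L(z)$. This truncation defines $F$, and we ignore it below.

\emph{Step 3: convergence.}
Fix $z$. By \eqref{eq:repr}, $v^j=(a^{[j]},2^{j/2}b^{[j]})=(a,2^{j/2}b)+O(2^{-j/2})$ on bounded sets. On such sets, $x\mapsto\Gamma_r(a(x),2^{j/2}b(x))$ has Lipschitz constant $O(2^{j/2})$. For $j'\ge j$, the kernel bounds and $Q_{j'}1=1$ show that $Q_{j'}$ changes this function by $O(2^{-j/2})$. Induction on $r=1,\dots,D$ gives
\[
y_r^{j+r}=\Gamma_r(a,2^{j/2}b)+O(2^{-j/2})\qquad\text{a.e. on bounded sets.}
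\]
Finally, $|\Gamma(a,2^{j/2}b)|\le\sum_i|a_i|$, and $\Gamma(a,2^{j/2}b)=G_\infty(z)$ on $\Omega$ except where $0<b_{ih}<2^{-j/2}|a_i|$ for some $i,h$. A nonzero polynomial $q$ of degree at most $p$ satisfies $|\{x\in\Omega:|q(x)|<\epsilon\}|\le C_q\epsilon^{1/p}$. So the exceptional set has measure $O(2^{-j/(2p)})$. Taking $j=L-D$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}\label{sec:prooflin}

The subanalytic sets are the sets definable in the structure $\R_{\rm an}$. We call a set \emph{definable} if it is definable in $\R_{\rm an,exp}$, that is, by a first-order formula built from subanalytic sets and the exponential function. Log-analytic functions are definable. The structure $\R_{\rm an,exp}$ is o-minimal \cite{DMM94}, which implies the first two of the following facts \cite{vdD}. The third is proved in \cite{CLR,CM}.

\begin{itemize}
\item[(F1)] In a definable family of subsets of $\R$, the number of connected components is uniformly bounded. In a definable family of functions on $\R$, each function is monotone on the components of the complement of a finite set of uniformly bounded size.
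\item[(F2)] A definable set is a finite union of $C^1$ manifolds. Its dimension does not increase on taking the closure or the image under a definable map.
\item[(F3)] If $f(w,x)$ is subanalytic, and integrable in $x$ for every $w$, then $w\mapsto\int f(w,x)\,dx$ is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions.
\end{itemize}

We use the convention $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For $N\in\N$, let $M_Nf=(\int x^\beta f\,dx)_{|\beta|\le N}$ be the vector of moments. We measure such vectors in the maximum norm $|\cdot|$.

\begin{lem}\label{lem:1d}
Let $h\in L^1(\R)$ be real and supported in $[-R,R]$. Suppose that there are points $s_1,\dots,s_n\in[-R,R]$, with $n\ge0$, such that $h(s)\prod_{i=1}^n(s-s_i)$ is nonnegative a.e.\ or nonpositive a.e. Then
\[
|\hat h(r)|\le\sum_{k=0}^n\frac{(1+R)^k|r|^k}{k!}\;|M_nh|,\qquad r\in\R .
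\]
\end{lem}

\begin{proof}
Let $e(s)=e^{-irs}$ and $\pi_k(s)=\prod_{i=1}^k(s-s_i)$. Newton's interpolation formula reads
\[
e(s)=\sum_{k=0}^{n-1}e[s_1,\dots,s_{k+1}]\,\pi_k(s)+e[s_1,\dots,s_n,s]\,\pi_n(s).
\]
By the Hermite--Genocchi formula, every divided difference of $e$ of order $k$ has modulus at most $|r|^k/k!$. Therefore
\[
|\hat h(r)|\le\sum_{k=0}^{n-1}\frac{|r|^k}{k!}\Big|\int h\pi_k\Big|+\frac{|r|^n}{n!}\int|h\pi_n| .
\]
By the sign condition, the last integral equals $|\int h\pi_n|$. The moduli of the coefficients of $\pi_k$ add up to at most $(1+R)^k$, and the claim follows.
\end{proof}

The next estimate is the core of the proof.

\begin{prop}\label{prop:mom}
For every subanalytic family $\{f_w\}$ there exist $N\in\N$ and $C,C_0>0$ such that, for all $w$ and all $\xi\in\R^d$,
\[
|\hat f_w(\xi)|\le C(1+|\xi|)^N|M_Nf_w|,\qquad \|f_w\|_{H^{-N-d}}\le C_0|M_Nf_w| .
\]
\end{prop}

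\begin{proof}
For a unit vector $\omega\in\R^d$ and $s\in\R$, put
\[
H(w,\omega,s)=\int_{\{x\cdot\omega<s\}}f_w(x)\,dx .
\]
By (F3), $H$ is definable. It is absolutely continuous in $s$. Its derivative $h=h_{w,\omega}$ is the Radon transform of $f_w$ in the direction $\omega$, and is supported in $[-\sqrt d,\sqrt d]$. The sets
\[
X_{w,\omega}=\{s\in\R:\partial_sH(w,\omega,s)\text{ exists and is positive}\}
\]
form a definable family. By (F1), each of them coincides, up to finitely many points, with a union of at most $N/2$ open intervals with disjoint closures. Here $N$ is independent of $w$ and $\omega$. Let $s_1,\dots,s_n$ be the endpoints of these intervals. Then $h\prod_i(s-s_i)\le0$ a.e., so Lemma~\ref{lem:1d} applies with $n\le N$ and $R=\sqrt d$.

By Fubini's theorem, $\hat h(r)=\hat f_w(r\omega)$ and
\[
\Big|\int s^kh(s)\,ds\Big|=\Big|\int(x\cdot\omega)^kf_w(x)\,dx\Big|\le d^{k/2}|M_Nf_w|,\qquad k\le N .
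\]
This proves the first estimate. The second follows because $(1+|\xi|)^{-2d}$ is integrable on $\R^d$.
\end{proof}

\begin{lem}\label{lem:interp}
Let $\{f_w\}$ be a subanalytic family, $m\in\N$ and $\theta=1/(2m+1)$. There is $C>0$ such that every bounded member $f$ of the family satisfies
\[
\|f\|_2\le C\|f\|_\infty^{1-\theta}\|f\|_{H^{-m}}^\theta .
\]
Moreover, the members that lie in $\cB$ form a relatively compact subset of $L^2(\Omega)$.
\end{lem}

\begin{proof}
By (F1), the essential variation of $f$ is at most $C\|f\|_\infty$ on almost every line parallel to a coordinate axis. Hence $\|f(\cdot+y)-f\|_{L^1}\le C\|f\|_\infty|y|$, and so
\[
\|f(\cdot+y)-f\|_2\le C\|f\|_\infty|y|^{1/2},\qquad y\in\R^d .
\]
Relative compactness follows from the Kolmogorov--Riesz theorem. Let $\chi_\epsilon$ be a standard mollifier of width $\epsilon\le1$. Then
\[
\|f\|_2\le\|f-f*\chi_\epsilon\|_2+\|f*\chi_\epsilon\|_2\le C\epsilon^{1/2}\|f\|_\infty+C\epsilon^{-m}\|f\|_{H^{-m}} .
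\]
For $f\ne0$, choose $\epsilon^{m+1/2}=\|f\|_{H^{-m}}/\|f\|_\infty$. This is allowed because $\|f\|_{H^{-m}}\le\|f\|_2\le\|f\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
\emph{Step 1: from moments to measurements.}
The functions
\[
\lambda_1\big(G(z_1)-G(z_1')\big)+\lambda_2\big(G(z_2)-G(z_2')\big),\qquad \lambda_i\in\R,\quad z_i,z_i'\in Z,
\]
form a subanalytic family $\mathcal E$. Let $N$ and $C_0$ be given by Proposition~\ref{prop:mom} for $\mathcal E$, and set $m=N+d$. These numbers depend only on $G$.

Give $H^m(\Omega)$ the restriction norm, so that $|\int f\varphi|\le\|f\|_{H^{-m}}\|\varphi\|_{H^m(\Omega)}$ for $f\in L^2(\Omega)$. By Hypothesis~\ref{hyp:A}, for each $|\beta|\le N$ there is $y_\beta^*\in Y^*$ with $\|A^*y^*_\beta-x^\beta\|_{H^m(\Omega)}\le1/(2C_0)$. Put $\tilde Mf=(y^*_\beta(Af))_{|\beta|\le N}$. Then
\begin{equation}\label{eq:absorb}
|\tilde Mf-M_Nf|\le\frac{\|f\|_{H^{-m}}}{2C_0}\le\frac12|M_Nf|,\qquad f\in\mathcal E .
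\end{equation}
This already yields $\|f\|_{H^{-m}}\le2C_0|\tilde Mf|\le C\|Af\|_Y$ on $\mathcal E$.

\emph{Step 2: reduction to $2S+1$ measurements.}
We use a generic projection, as in Whitney's embedding theorem. If $f=G(z)-G(z')\ne0$, then $M_Nf\ne0$ by Proposition~\ref{prop:mom}. Let $\mathcal S$ be the set of the normalized differences $f/|M_Nf|$. By (F3), $M_N(\mathcal S)$ is the image of a definable subset of $Z^2$ under a definable map. By (F2), its closure is a compact set of zero $(2S+1)$-dimensional Hausdorff measure.

If $f,f'\in\mathcal S$, then $f-f'\in\mathcal E$, and \eqref{eq:absorb} gives
\[
|\tilde Mf-\tilde Mf'|\le\tfrac32|M_Nf-M_Nf'|,\qquad|\tilde Mf|\ge\tfrac12 .
\]
So the closure $\Sigma$ of $\tilde M(\mathcal S)$ is a Lipschitz image of the closure of $M_N(\mathcal S)$. Thus $\Sigma$ is compact, has zero $(2S+1)$-dimensional measure, and lies in $\{|y|\ge\frac12\}$.

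Consider the matrices $Q$ with $2S+1$ rows and norm at most $1$. If $\ker Q$ meets a ball of radius $r$ centred at $y\in\Sigma$, then $|Qy|\le r$. The set of such $Q$ has Lebesgue measure at most $Cr^{2S+1}$. We can cover $\Sigma$ by such balls with $\sum_ir_i^{2S+1}$ arbitrarily small. Hence $\ker Q\cap\Sigma=\emptyset$ for almost every $Q$. Fix one such $Q$. By compactness, $|Qy|\ge c_0>0$ on $\Sigma$, and therefore
\[
\|f\|_{H^{-m}}\le C_0|M_Nf|\le C_0c_0^{-1}|Q\tilde Mf|,\qquad f=G(z)-G(z').
\]
This is \eqref{eq:lip}, with $\ell_i=\sum_\beta Q_{i\beta}y^*_\beta$. Lemma~\ref{lem:interp} then gives \eqref{eq:hol}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonlin}}

We argue by contradiction. If every power bound fails, there is a pair of signals depending on an infinitesimal $t$ whose data agree to all orders in $t$. Discarding everything that is smaller than all powers of $t$ produces a pair whose data agree exactly. Two lemmas make this precise. In this subsection, subanalytic families take values in $[-B,B]^2$.

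The first lemma bounds the $L^2$ distance, which is only log-analytic, by a subanalytic quantity. For $f,h\colon\Omega\to[-B,B]^2$, let $\rho(f,h)\in[0,1]$ be the supremum of those $r>0$ such that $|f-h|>r$ on some open cube of side $r$ contained in $\Omega$. If there is no such $r$, set $\rho(f,h)=0$.

\begin{lem}\label{lem:rho}
Let $\{f_w\}$ and $\{h_q\}$ be subanalytic families. Then $(w,q)\mapsto\rho(f_w,h_q)$ is subanalytic, and $\|f_w-h_q\|_2^2\le C\rho(f_w,h_q)$ with $C$ independent of $w$ and $q$.
\end{lem}

\begin{proof}
The definition of $\rho$ is first order, which gives the first claim. Let $r>\rho(f_w,h_q)$ and $X_0=\{x\in\Omega:|f_w(x)-h_q(x)|>r\}$. With $\mathbf e_i$ the coordinate vectors, define
\[
X_i=\{x:x+[0,r]\mathbf e_i\subset X_{i-1}\},\qquad i=1,\dots,d .
\]
The set $X_d$ is empty, since $X_0$ contains no cube of side $r$. By (F1), $X_{i-1}$ meets each line parallel to $\mathbf e_i$ in a number of intervals bounded independently of $w,q,r$. Each interval loses a length of at most $r$ in passing to $X_i$. So $|X_{i-1}\setminus X_i|\le Cr$, and $|X_0|\le Cdr$. It follows that $\|f_w-h_q\|_2^2\le r^2+8B^2Cdr$. Now let $r$ decrease to $\rho(f_w,h_q)$.
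\end{proof}

Let $\T$ be the ordered field of logarithmic-exponential series. We use the following published results.

\begin{itemize}
\item[(T1)] $\T$ is an elementary extension of $\R_{\rm an,exp}$ \cite{DMM97}. Thus definable sets and functions extend to $\T$, and a first-order statement about them is true over $\T$ if and only if it is true over $\R$. We refer to this as \emph{transfer}.
\item[(T2)] The elements of $\T$ are formal sums $\sum c_\fm\fm$ with real coefficients. The \emph{monomials} $\fm$ form a divisible ordered multiplicative group, which contains a positive infinitesimal $t$. Every truncation of an element of $\T$ belongs to $\T$. Every positive element can be written as $c\,\fm(1+\epsilon)$, where $c>0$ is real, $\fm$ is its largest monomial and $\epsilon$ is infinitesimal. Analytic functions act on infinitesimal perturbations of real points by their Taylor series. All the monomials occurring in $\log\fm$ are greater than $1$. See \cite{DMM97,DMM01}.
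\item[(T3)] Let $K\supset\R$ be a subfield of $\T$ that is closed under restricted analytic functions and under roots of positive elements. Then $K$ is an elementary substructure of $\T$ in the language of $\R_{\rm an}$ \cite[\S2]{DMM94}.
\item[(T4)] Let $K$ be as in (T3). Suppose that for every $a\in\T$ with $|a|$ bounded by an element of $K$, there is $a_0\in K$ such that $|a-a_0|$ is less than every positive element of $K$. If $X\subset\T^n$ is definable in the language of $\R_{\rm an}$ with parameters from $\T$, then $X\cap K^n$ is definable in $K$, in the same language, with parameters from $K$. This is the Marker--Steinhorn theorem \cite{MS}; see also \cite{vdDlim}.
\end{itemize}

Call $a\in\T$ \emph{moderate} if $|a|\le t^{-n}$ for some $n\in\N$, and \emph{negligible} if $|a|\le t^n$ for all $n\in\N$. Let $\mathfrak G$ be the group of the monomials $\fm$ such that $t^n\le\fm\le t^{-n}$ for some $n$. Let $K$ be the set of the elements of $\T$ all of whose monomials lie in $\mathfrak G$.

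\begin{lem}\label{lem:K}
The set $K$ is a field satisfying the assumptions of {\rm(T3)} and {\rm(T4)}. Every moderate $a$ differs by a negligible amount from a unique element $\st a\in K$. If $\Psi$ is log-analytic, $q\in K^n$ lies in its domain and $\Psi(q)$ is negligible, then $\Psi(q)=0$.
\end{lem}

\begin{proof}
The group $\mathfrak G$ is divisible. By (T2), inverses, roots and restricted analytic functions are computed from powers of the leading monomial and from Taylor series. These operations preserve $K$, so (T3) applies.

A nonzero element of $K$ has its leading monomial in $\mathfrak G$, so it is moderate and not negligible. A moderate series has no monomial above $\mathfrak G$. Deleting its monomials below $\mathfrak G$ is a truncation, which gives an element of $K$ and changes the series by a negligible amount. This proves the second claim and the assumption of (T4).

Next we show that $K$ is closed under logarithms of positive elements. Let $a=c\,\fm(1+\epsilon)\in K$ be positive. Then $\fm\in\mathfrak G$, $\epsilon\in K$ and
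\[
\log a=\log c+\log\fm+\log(1+\epsilon).
\]
The first and last terms lie in $K$. For some $n$ we have $|\log\fm|\le n\log(1/t)<1/t$. By (T2), all the monomials of $\log\fm$ then lie between $1$ and $1/t$. So $\log\fm\in K$ as well.

By (T3), subanalytic maps send points with coordinates in $K$ to points with coordinates in $K$. Hence $\Psi(q)\in K$ for every log-analytic $\Psi$. The only negligible element of $K$ is $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlin}]
Truncating $g$ at $\pm B$ does not change $G$, so we assume that $|g|\le B$ everywhere. For $w=(z,z')\in Z^2$, put $f_w=(g(z,\cdot),g(z',\cdot))$. For a pair $f=(u,v)\in\cB^2$, put $\Phi(f)=\|\cF(u)-\cF(v)\|_Y$. By Hypothesis~\ref{hyp:F}, there is a positive integer $n_1$ such that
\begin{equation}\label{eq:Phihol}
|\Phi(f)-\Phi(h)|\le C\|f-h\|_2^{1/n_1},\qquad f,h\in\cB^2 .
\end{equation}
The set $\mathcal N=\{f\in\cM^2:\Phi(f)=0\}$ contains the diagonal, and is compact by Lemma~\ref{lem:interp}. Let $\delta(w)=\dist_{L^2}(f_w,\mathcal N)$. By continuity and compactness, it suffices to prove that
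\begin{equation}\label{eq:loj}
\delta(w)\le C\,\Phi(f_w)^\theta,\qquad w\in Z^2 .
\end{equation}

\emph{Step 1: a counterexample over $\T$.}
Since $\cM^2$ is compact and $\Phi$ is continuous,
\[
\delta(w)=\inf\big\{r>0:\ \forall\epsilon>0\ \exists w'\in Z^2\ \ \|f_w-f_{w'}\|_2<r\text{ and }\Phi(f_{w'})<\epsilon\big\}.
\]
So $\delta$ is definable, by (F3) and Hypothesis~\ref{hyp:F}. It is also bounded. Suppose that \eqref{eq:loj} fails for all $C$ and $\theta$. Then $\delta\not\equiv0$, so
\[
\mu(s)=\inf\{\Phi(f_w):\delta(w)\ge s\}
\]
is finite for small $s>0$, and it is definable. If $\mu(s)\ge s^n$ on some interval $(0,s_0]$, then $\Phi(f_w)\ge\min(\delta(w),s_0)^n$, which implies \eqref{eq:loj}. Hence, by (F1), for every $n$ we have $\mu(s)<s^n$ for all small real $s>0$. By transfer, $\mu(t)$ is negligible. By transfer again, there is a point $w^*$ of $Z^2$ over $\T$ with $\delta(w^*)\ge t$ and $\Phi(f_{w^*})<\mu(t)+e^{-1/t}$. Thus
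\begin{equation}\label{eq:wstar}
\delta(w^*)\ge t,\qquad \Phi(f_{w^*})\text{ is negligible.}
\end{equation}

\emph{Step 2: the standard part of $f_{w^*}$.}
For the points $x$ of $\Omega$ over $K$, define $h(x)=\st f_{w^*}(x)$, componentwise. This map takes values in $[-B,B]^2$. Apply (T4) to
\[
X=\{(x,y,\epsilon):x\in\Omega,\ |f_{w^*}(x)-y|<\epsilon\}\subset\T^{d+3}.
\]
For $x$ and $y$ with coordinates in $K$, we have $y=h(x)$ if and only if $(x,y,\epsilon)\in X$ for all positive $\epsilon\in K$. So the graph of $h$ is defined in $K$ by a formula in the language of $\R_{\rm an}$, with a parameter $q^*\in K^l$. For $q\in\R^l$, let $h_q\colon\Omega\to[-B,B]^2$ be the map defined by the same formula with parameter $q$. If the formula does not define such a map, let $h_q=0$. Then $\{h_q\}$ is a subanalytic family. By (T3), its extension to $\T$ satisfies $h_{q^*}(x)=h(x)$ at the points of $\Omega$ over $K$.

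We claim that $\rho(f_{w^*},h_{q^*})$ is negligible. Otherwise, for some $n$, there is a cube in $\Omega$ over $\T$, of side greater than $t^n$, on which $|f_{w^*}-h_{q^*}|>t^n$. The standard part $x\in K^d$ of its centre lies in this cube. But $f_{w^*}(x)-h_{q^*}(x)$ is negligible by the definition of $h$. This contradiction proves the claim.

The function $(w,q)\mapsto\|f_w-h_q\|_2$ is definable by (F3). By Lemma~\ref{lem:rho} and transfer,
\begin{equation}\label{eq:close}
\|f_{w^*}-h_{q^*}\|_2\text{ is negligible.}
\end{equation}

\emph{Step 3: the standard part is an exact ambiguity.}
Consider the function
\[
\Psi(q)=\Phi(h_q)+\inf_{w\in Z^2}\rho(f_w,h_q),\qquad q\in\R^l .
\]
It is log-analytic, by Hypothesis~\ref{hyp:F} and Lemma~\ref{lem:rho}. At $q^*$, its first term is negligible by \eqref{eq:wstar}, \eqref{eq:close} and the transfer of \eqref{eq:Phihol} for the families $\{f_w\}$ and $\{h_q\}$. Its second term is at most $\rho(f_{w^*},h_{q^*})$, so it is negligible too. Lemma~\ref{lem:K} gives $\Psi(q^*)=0$.

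Over $\R$, if $\Psi(q)=0$, then $\Phi(h_q)=0$, and $h_q\in\cM^2$ by Lemma~\ref{lem:rho}. That is, $h_q\in\mathcal N$. Hence the first-order statement
\[
\forall w\in Z^2\ \ \forall q:\qquad \Psi(q)=0\ \Longrightarrow\ \delta(w)\le\|f_w-h_q\|_2
\]
is true over $\R$, and so over $\T$. With \eqref{eq:close}, it shows that $\delta(w^*)$ is negligible. This contradicts \eqref{eq:wstar}, and \eqref{eq:loj} is proved.

Finally, if $\cF$ is injective on $\cM$, then $\tilde u=\tilde v$ and the H\"older estimate follows. Conversely, a H\"older estimate on $G(Z)$ extends to $\cM$ by continuity, and implies injectivity there.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pde}}

We continue the data analytically to a point where the problem becomes linear. The reduction at zero frequency goes back to Lavrentiev \cite{Lav}, continuation in the frequency is used in \cite{Alb,BT}, and the harmonic functions below come from Calder\'on's construction \cite{Cal}. The additional ingredient is Proposition~\ref{prop:mom}.

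\begin{proof}[Proof of Corollary~\ref{cor:pde}]
Let $\epsilon=\sup_{\lambda\in I}\|\mathcal D_u(\lambda)-\mathcal D_v(\lambda)\|$. In each case we find a bounded domain $O\subset\mathbb C$ containing $0$, a segment $J\subset\partial O$, and holomorphic operator-valued functions $T_u$ on $O$. They will be continuous up to $J$ and bounded uniformly in $u$, and will satisfy $\|T_u-T_v\|\le C\epsilon$ on $J$. The two-constants theorem then gives $\|T_u-T_v\|\le C\epsilon^{\theta_0}$ on a small circle around $0$, for some $\theta_0>0$. By Cauchy's estimate,
\begin{equation}\label{eq:cauchy}
\|T_u'(0)-T_v'(0)\|\le C\epsilon^{\theta_0}.
\end{equation}

\emph{The Helmholtz equation.} The weak form of \eqref{eq:helm} is
\[
\int_\Omega(\nabla\psi\cdot\nabla\chi-\lambda u\psi\chi)-i\int_{\partial\Omega}\psi\chi=\int_{\partial\Omega}\varphi\chi,\qquad\chi\in H^1(\Omega).
\]
Let $\operatorname{Im}\lambda\ge0$. Taking $\chi=\bar\psi$ and imaginary parts gives $\|\psi\|_{L^2(\partial\Omega)}\le\|\varphi\|_{L^2(\partial\Omega)}$. If $\varphi=0$, then $\psi$ has zero Cauchy data and vanishes by unique continuation. By the Fredholm alternative, $R_u$ is defined and holomorphic near the closed upper half-plane, and has norm at most $1$ on it. At $\lambda=0$ the problem does not involve $u$. So a Neumann series shows that $R_u$ is holomorphic and uniformly bounded on a disc $\{|\lambda|<r\}$, with $r<\min I$ independent of $u$.

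Let $O$ be the union of this disc with a large upper half-disc, let $J=I$ and let $T_u=R_u$. Take harmonic polynomials $h_1,h_2$ and set $\varphi_j=\partial_\nu h_j-ih_j$. Differentiating the weak form with $\varphi=\varphi_1$ at $\lambda=0$, and choosing $\chi=h_2$, we obtain
\[
\int_{\partial\Omega}\varphi_2\,T_u'(0)\varphi_1=\int_\Omega u\,h_1h_2 .
\]

\emph{The conductivity equation.} Let $T_u(s)=\Lambda_{1+su}$. On the half-plane $\operatorname{Re}s>-1/(2B)$ we have $\operatorname{Re}(1+su)\ge\frac12$. By the Lax--Milgram theorem, $T_u$ is holomorphic there, and bounded on bounded sets uniformly in $u$. Moreover, $\Lambda_{u+i\lambda}=i\lambda\,T_u(-i/\lambda)$. Let $J=\{-i/\lambda:\lambda\in I\}$, and let $O$ be the intersection of the half-plane with a large disc, with $J$ removed. For harmonic polynomials $h_1,h_2$,
\[
\langle T_u'(0)h_1,h_2\rangle=\int_\Omega u\,\nabla h_1\cdot\nabla h_2 .
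\]

\emph{Conclusion.} For orthonormal $\omega,\omega'\in\R^d$, put $\zeta(x)=(\omega+i\omega')\cdot x/2$. The powers of $\zeta$ and of $\bar\zeta$ are harmonic, and
\[
(\omega\cdot x)^n=(\zeta+\bar\zeta)^n,\qquad \nabla\zeta^{a+1}\cdot\nabla\bar\zeta^{\,b+1}=\tfrac12(a+1)(b+1)\,\zeta^a\bar\zeta^{\,b}.
\]
The functions $(\omega\cdot x)^n$ span the polynomials. So every monomial is a finite linear combination of products $h_1h_2$, and also of products $\nabla h_1\cdot\nabla h_2$. In both cases, \eqref{eq:cauchy} gives $|M_N(u-v)|\le C_N\epsilon^{\theta_0}$ for every $N$. It remains to apply Proposition~\ref{prop:mom} and Lemma~\ref{lem:interp} to the family $\{G(z)-G(z')\}$.
\end{proof}

\section{Conclusions}

A CGNN with finitely many weights can generate signals with moving edges once it is run through all the scales of the MRA. Its limit, like the usual coordinate networks, is subanalytic. We have shown that this property alone gives power-type stability for linear problems that are injective on distributions. It also turns uniqueness into H\"older stability for polynomial integral operators. For the stability of the signal, injectivity of the generator is therefore neither necessary nor sufficient.

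Several questions remain open. Apart from cases such as those in Remark~\ref{rem:exp}, our exponents and constants are not explicit. Theorem~\ref{thm:gen} uses a particular repeated layer, and we have not characterized the matrices $W$ for which \eqref{eq:net} has a subanalytic limit. Our estimates control approximate global minimizers of the data misfit. They do not imply convergence of gradient methods, which can fail for non-injective generators \cite{ASS}. Finally, we do not know whether the band of frequencies in Corollary~\ref{cor:pde} can be reduced to a single frequency for every subanalytic generator.

\end{document}
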